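# MONOTONE MOTIONS OF ORDERED n-TUPLES WITH APPLICATIONS TO HIGHER ORDER AND CATALYTIC MAJORIZATION

Claude

*Autonomous unpublished manuscript*

Abstract: Let $\mathcal G$ be a possibly infinite family of locally absolutely continuous functions on an open interval, such that no determinant $\det[g_i'(s_j)]$ with $g_1,\ldots,g_m\in\mathcal G$ changes sign on $s_1>\ldots>s_m$. We show that any two decreasing $n$-tuples are joined by a path along which every entry, every gap between neighbouring entries, and every sum $g(x_1)+\ldots+g(x_n)$, $g\in\mathcal G$, is monotone. For real analytic families, the determinant condition is also necessary for this to hold for all $n$. We deduce Brady's conjecture that majorization of every order is generated by increasing paths. We also obtain Schur–Ostrowski criteria for symmetric $C^1$ functions, for majorization of every order and for the catalytic order, and we show that trumping between positive probability vectors can always be carried out continuously.

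MSC: Primary: 26D15; Secondary: 15B48, 15A42, 60E15, 90C26.

Keywords: Majorization, Higher order convexity, Schur–Ostrowski criterion, Total positivity, Catalysis.

## 0. Introduction

Let $I$ be an open interval and $D=\{\mathbf x\in I^n: x_1\ge\ldots\ge x_n\}$. For $g:I\to\mathbb R$ put $S_g(\mathbf x)=\sum_i g(x_i)$. Given a family $\mathcal G$ of locally absolutely continuous functions on $I$, we call the functions

$$x_i\ \text{(entries)},\qquad x_i-x_{i+1}\ \text{(gaps)},\qquad S_g(\mathbf x),\ g\in\mathcal G\ \text{(sums)}$$

the *statistics*. A *$\mathcal G$-motion* is a continuous path in $D$ along which every statistic is monotone; some may rise while others fall. We call $\mathcal G$ *coherent* if for all $m$ and all $g_1,\ldots,g_m\in\mathcal G$ the determinant

$$\Delta(s_1,\ldots,s_m)=\det[g_i'(s_j)]_{i,j=1}^m,\qquad s_1>\ldots>s_m, \tag{1}$$

is nonnegative almost everywhere or nonpositive almost everywhere. The sign may depend on the functions chosen.

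Our main result is that *if $\mathcal G$ is coherent, then any two points of $D$ are joined by a $\mathcal G$-motion*. For analytic families this property, required for all $n$, is equivalent to coherence. The two points need not be comparable in any sense, and infinitely many functions are controlled with only $n$ degrees of freedom. For example, any two decreasing positive $n$-tuples are joined by a path on which all the power sums $\sum x_i^t$, $t\in\mathbb R$, are monotone.

The question comes from the theory of inequalities. Majorization is generated by transfers between two entries. For this reason the functions preserving it can be recognized by a local test, the Schur–Ostrowski criterion; see [MO]. Kovačec, Merikoski, Pikhurko and Virtanen [KMPV] fix a convex sum $S_g$ in addition to $\sum x_i$. They replace transfers by up-down-up motions of three blocks of entries, and so find the optimizers of $x_k+\ldots+x_l$. In their last section they ask how far the constraints and the objectives can be generalized. We determine how far the method of motions itself reaches.

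Brady [Br] studied majorization of order $k$, whose test functions satisfy $f^{(k)}\ge0$. He conjectured that comparable $n$-tuples are always joined by an increasing path [Br, conjecture 6.5]. The cases $k\le2$ are classical. He proved the cases $k=3$ and $n\le k+1$, and derived a Schur–Ostrowski criterion for $k=3$. He also showed that his method, moving $k$ entries at a time, fails for $k=4$, $n=6$. We prove the conjecture and give the criterion for all $k$ and $n$. The same is done for the order that governs entanglement catalysis [JP], [Kl], [T]. Note that the evident interpolation, mixing the two empirical measures, is not available here, because it leaves the set of $n$-tuples.

Some other work is related. Arnold [A], Givental [G] and Kostov [Ko] proved that the subsets of $D$ on which the first few power sums are fixed are connected, and indeed contractible; see [ABDR] for other exponents. Paths on which a whole family of functionals is monotone are studied in approximation theory under the name of monotone path-connectedness [AT], and a kindred notion appears in [BGV]. Our proof is a nonlinear version of Rockafellar's decomposition of a vector into elementary vectors [R].

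Section 1 has examples and three lemmas. In section 2, theorem 6 shows that for finite, strictly coherent families at most $n$ alternating motions suffice, and theorem 7 is the main result. Section 3 contains Brady's conjecture and the criteria. Section 4 treats catalysis and optimizers. Section 5 records the limits of the results.

## 1. Notation, Examples and Preparatory Lemmas

a. The words 'monotone', 'increasing' and 'decreasing' are meant in the weak sense. We also use the following.

| | |
|---|---|
| $\mathbf e_i$; $\mathbf 1$ | the $i$-th unit vector; the vector $(1,\ldots,1)$. |
| $\Vert\mathbf x\Vert$ | the $\ell^1$-norm. |
| $\operatorname{sgn}\mathbf p$; $\operatorname{supp}\mathbf p$ | the vector of signs, in $\{+,0,-\}$; the set of $i$ with $p_i\ne0$. |
| $\mathbf p$ conforms to $\mathbf q$ | $p_i\ne0$ implies $\operatorname{sgn}p_i=\operatorname{sgn}q_i$. For fixed $\mathbf q$, these $\mathbf p$ form a closed convex cone. |
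| $s_+^j$ | $s^j$ if $s>0$, and $0$ otherwise. |
| $[s_0,\ldots,s_j]f$ | the divided difference of order $j$. |
| $\triangleright$, $\triangleleft$ | enclose the proof of a claim. |

b. We call $\mathcal G$ *strictly coherent* if its members are $C^1$ and each determinant (1) is positive almost everywhere, negative almost everywhere, or identically zero.

**Example 1** The determinant inequalities used in (i) and (ii) are classical; see [Ka].

i. For $k\ge2$ the family $\{(s-t)_+^{k-1}:t\in\mathbb R\}$ is coherent, since the kernel $(s-t)_+^{k-2}$ is totally nonnegative.

ii. On $]0,\infty[$ the family $\{s^t:t\ne0\}\cup\{\ln s\}$ is strictly coherent, since generalized Vandermonde determinants do not vanish.

iii. If $g$ is $C^1$, strictly convex and increasing, then $\{s,g(s)\}$ is strictly coherent. This is the situation of [KMPV], since on a compact range their $g$ can be made increasing by adding a multiple of $s$.

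c. For an $N\times r$ matrix $A$, let $\hat A$ be $A$ with the $r\times r$ identity matrix placed on top, and let $L(A)=\{\hat A\mathbf w:\mathbf w\in\mathbb R^r\}$. A nonzero vector of $L(A)$ is *elementary* if its support is minimal under inclusion.

**Lemma 2** a. A vector of $L(A)$ whose support lies in that of an elementary vector is a multiple of that vector.

b. Every nonzero $\mathbf p\in L(A)$ is a sum of elementary vectors conforming to $\mathbf p$.

c. Suppose all corresponding minors of $A$ and $B$ have equal signs. Then the elementary vectors of $L(A)$ and of $L(B)$ have the same sign vectors, and corresponding sets of rows of $\hat A$ and $\hat B$ have equal rank.

Proof. a. Otherwise, subtracting a suitable multiple gives a nonzero vector with smaller support than the elementary one.

b. This is [R, theorem 1].

c. Up to signs that depend only on the indices, the $r\times r$ minors of $\hat A$ are $1$ and the minors of $A$. They determine the row bases, hence all ranks. A nonzero vector of $L(A)$ is elementary iff it vanishes on some set $Z$ of $r-1$ independent rows. Up to a common factor, its $i$-th component is then the determinant of the rows $Z$ followed by row $i$. ∎

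d. Fix $\mathbf x\ne\mathbf y$ in $D$ and put $\mathbf v=\mathbf y-\mathbf x$. List the indices $i$ with $v_i\ne0$ in increasing order, and cut the list wherever the sign of $v_i$ changes. The pieces $R_1,\ldots,R_r$ are the *runs*; clearly $r\le n$. Let $\varepsilon_j$ be the sign of $\mathbf v$ on $R_j$. We give each run its own time parameter:

$$\mathbf z(\mathbf u)=\mathbf x+\sum_{j=1}^r u_j\sum_{i\in R_j}v_i\mathbf e_i,\qquad \mathbf u\in Q=[0,1]^r .$$

Thus $\mathbf z(\mathbf 0)=\mathbf x$ and $\mathbf z(\mathbf 1)=\mathbf y$.

**Lemma 3** a. Each entry and each gap of $\mathbf z(\mathbf u)$ is an affine function of $\mathbf u$ in which the coefficients of the $u_j$ are all $\ge0$ or all $\le0$. In particular $\mathbf z(Q)\subseteq D$.

b. If $i\in R_j$, $i'\in R_{j'}$ and $j<j'$, then $\min(x_i,y_i)\ge\max(x_{i'},y_{i'})$.

Proof. a. An entry has at most one nonzero coefficient. So does the $i$-th gap, unless $i$ and $i+1$ lie in two different runs. In that case the coefficients are $v_i$ and $-v_{i+1}$, which have equal signs. Hence on $Q$ every entry and every gap lies between its values at $\mathbf x$ and $\mathbf y$.

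b. By (a) we have $z_i\ge z_{i'}$ on $Q$, and $u_j$, $u_{j'}$ vary independently. ∎

Now let $\mathcal G=\{g_1,\ldots,g_N\}$ be strictly coherent, and define

$$\Psi(\mathbf u)=\big(\mathbf u,\,S_{g_1}(\mathbf z(\mathbf u)),\ldots,S_{g_N}(\mathbf z(\mathbf u))\big)\in\mathbb R^{r+N}.$$

For $\mathbf u,\mathbf u'\in Q$ the *secant matrix* $A=A(\mathbf u,\mathbf u')$ has the entries

$$A_{lj}=\sum_{i\in R_j}v_i\int_0^1 g_l'\big((1-\theta)z_i(\mathbf u)+\theta z_i(\mathbf u')\big)\,d\theta .$$

It depends continuously on $(\mathbf u,\mathbf u')$, its $j$-th column depends only on $u_j$ and $u_j'$, and

$$\Psi(\mathbf u')-\Psi(\mathbf u)=\hat A\,(\mathbf u'-\mathbf u). \tag{2}$$

Call it *proper* if $u_j\ne u_j'$ for all $j$. Every secant matrix is a limit of proper ones.

**Lemma 4** a. In a proper secant matrix, the minor with columns $j_1<\ldots<j_m$ has the sign $\varepsilon_{j_1}\cdots\varepsilon_{j_m}\operatorname{sgn}\Delta$. Here $\operatorname{sgn}\Delta$ is the almost everywhere sign of the determinant (1) that belongs to the chosen rows. Hence the set $\Sigma$ of sign vectors of elementary vectors of $L(A)$ is the same for all proper $A$.

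b. Every increment $\Psi(\mathbf u')-\Psi(\mathbf u)$ lies in $L(A)$ for some proper $A$.

c. If $\sigma\in\Sigma$, then a nonzero increment with support in $\operatorname{supp}\sigma$ has sign vector $\sigma$ or $-\sigma$.

Proof. a. By multilinearity, the minor is a sum over $i_1\in R_{j_1},\ldots,i_m\in R_{j_m}$. Each term is $v_{i_1}\cdots v_{i_m}$ times the mean of $\Delta$ over a nondegenerate box. By lemma 3b the interior of this box lies in $\{s_1>\ldots>s_m\}$. This gives the sign, and lemma 2c gives the rest.

b. For each $j$ with $u_j=u_j'$, recompute column $j$ of $A(\mathbf u,\mathbf u')$ with a different value of $u_j'$. The new matrix is proper, and the right side of (2) is unchanged.

c. Combine (a), (b) and lemma 2a. ∎

## 2. Existence of Motions

We keep the notation of lemma 4. The next lemma turns an elementary vector into a curve. It uses only secants, so repeated entries need no separate treatment.

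**Lemma 5** Let $\mathbf u\in Q$, and let $\sigma\in\Sigma$ conform to $\Psi(\mathbf 1)-\Psi(\mathbf u)$. Put $J=\{j\le r:\sigma_j\ne0\}$. Then there is an arc in $Q$ starting at $\mathbf u$ such that:

i. the increment of $\Psi$ from any point of the arc to any later point has sign vector $\sigma$;

ii. at the end of the arc, some coordinate with index in $J$ equals $1$.

Proof. The set $J$ is nonempty, since $\hat A\mathbf w\ne\mathbf 0$ forces $\mathbf w\ne\mathbf 0$. For $j\in J$ we have $\sigma_j=+$ and $u_j<1$. Consider the compact set

$$\Gamma=\{\mathbf p\in Q:\Psi(\mathbf p)-\Psi(\mathbf u)\text{ conforms to }\sigma\}$$

and the height $h(\mathbf p)=\sum_j(p_j-u_j)$. By lemma 4c, the increment between two distinct points of $\Gamma$ has sign vector $\pm\sigma$. So $h$ is injective on $\Gamma$, and the increment from the lower point to the higher one has sign vector $\sigma$.

Claim. If $\mathbf p\in\Gamma$ and $0<\delta\le\min_{j\in J}(1-p_j)$, then $\Gamma$ has a point of height $h(\mathbf p)+\delta$.

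$\triangleright$ Let $W$ be the simplex of all $\mathbf w\ge\mathbf 0$ with $\operatorname{supp}\mathbf w\subseteq J$ and $\sum w_j=\delta$. For $\mathbf w\in W$ put

$$T(\mathbf w)=\{\mathbf w'\in W:\hat A(\mathbf p,\mathbf p+\mathbf w)\,\mathbf w'\text{ conforms to }\sigma\}.$$

The sets $T(\mathbf w)$ are convex, and $T$ has a closed graph. To see that $T(\mathbf w)\neq\emptyset$, write $A(\mathbf p,\mathbf p+\mathbf w)$ as a limit of proper secant matrices $A_\nu$. By lemma 4a there are $\mathbf w_\nu\in W$ with $\operatorname{sgn}\hat A_\nu\mathbf w_\nu=\sigma$. Any accumulation point of the $\mathbf w_\nu$ lies in $T(\mathbf w)$.

Kakutani's fixed point theorem now gives a $\mathbf w\in T(\mathbf w)$. By (2), $\Psi(\mathbf p+\mathbf w)-\Psi(\mathbf p)$ conforms to $\sigma$. Hence $\mathbf p+\mathbf w\in\Gamma$. $\triangleleft$

A point of $\Gamma$ other than the highest has $p_j<1$ for all $j\in J$. So by the claim, the compact set $h(\Gamma)$ has no gaps. It is therefore an interval $[0,h_0]$ with $h_0>0$, and $\Gamma$ is an arc. Again by the claim, its highest point has $p_j=1$ for some $j\in J$. ∎

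The following theorem plays the part of the classical lemma that majorization is produced by finitely many transfers.

**Theorem 6** (finite families) Let $\mathcal G$ be finite and strictly coherent, and let $\mathbf x\ne\mathbf y$ be points of $D$. Then:

a. There is a $\mathcal G$-motion from $\mathbf x$ to $\mathbf y$ consisting of at most $n$ arcs, on each of which every statistic is constant or strictly monotone.

b. On each of these arcs, some number $q$ of the runs move, in alternating directions. All other entries rest, and at least $q-1$ of the sums are conserved.

c. Given a statistic $F$ with $F(\mathbf x)\ne F(\mathbf y)$, the motion can be chosen so that $F$ is strictly monotone on the first arc.

Proof. a. Start at $\mathbf u=\mathbf 0$. Call a component of $\Psi$ *finished* at $\mathbf u$ if it has the same value there as at $\mathbf 1$.

If $\mathbf u\ne\mathbf 1$, lemmas 4b and 2b give a $\sigma\in\Sigma$ conforming to $\Psi(\mathbf 1)-\Psi(\mathbf u)$. Follow the arc of lemma 5 until the first moment at which a component in $\operatorname{supp}\sigma$ becomes finished. Such a moment exists by lemma 5ii. During this step the finished components stay constant. Every other component is constant or moves strictly towards its final value, without passing it.

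Let $A$ be proper. An elementary vector of $L(A)$ with sign vector $\sigma$ vanishes on the rows finished before the step, but not on a newly finished row. So each step raises the rank of the set of finished rows of $\hat A$. By lemma 2c this rank does not depend on $A$. If it equals $r$, then lemma 4b gives $\Psi(\mathbf 1)-\Psi(\mathbf u)=\mathbf 0$.

Thus we reach $\mathbf 1$ in at most $r\le n$ steps. On the way $\mathbf u$ increases and all sums are monotone. Lemma 3a gives the assertions on entries and gaps.

b. The runs that move are those indexed by $J$; let $q=|J|$. The elementary vector $\hat A\mathbf w$ with sign vector $\sigma$ vanishes on a set of rows of rank $r-1$. Hence there are $q-1$ rows of $A$ that annihilate $\mathbf w$ and have rank $q-1$ on the columns $J$. The corresponding sums are conserved. By lemma 4a and Cramer's rule, the signs of $\varepsilon_jw_j$ alternate along $J$. Since $w_j>0$ on $J$, the $\varepsilon_j$ alternate.

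c. By lemma 2b, the first $\sigma$ can be chosen nonzero in any prescribed unfinished component. If $F$ is a sum, prescribe its component. Otherwise prescribe a $u_j$ that has nonzero coefficient in $F$, and use lemma 3a. ∎

For $q=2$ the pattern in (b) is that of a transfer, and for $q=3$ it is that of the motions in [KMPV].

**Theorem 7** (arbitrary families) a. If $\mathcal G$ is coherent, then for every $n$ any two points $\mathbf x,\mathbf y\in D$ are joined by a $\mathcal G$-motion. It can be parametrized by $\tau\in[0,1]$ so that

$$\Vert\mathbf z(\tau')-\mathbf z(\tau)\Vert=|\tau'-\tau|\,\Vert\mathbf y-\mathbf x\Vert. \tag{3}$$

b. Conversely, let the members of $\mathcal G$ be real analytic. If for every $n$ any two points of $D$ are joined by a $\mathcal G$-motion, then $\mathcal G$ is coherent.

Proof. a. Assume $\mathbf x\ne\mathbf y$. A path from $\mathbf x$ to $\mathbf y$ with monotone entries can be reparametrized by $\tau=\Vert\mathbf z-\mathbf x\Vert/\Vert\mathbf y-\mathbf x\Vert$, and then it satisfies (3).

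Let $P$ be the set of paths from $\mathbf x$ to $\mathbf y$ that satisfy (3) and have monotone entries and gaps. By the Arzelà–Ascoli theorem, $P$ is compact in the uniform topology. For each $g$, the paths along which $S_g$ is monotone form a closed subset of $P$. By the finite intersection property, we may therefore assume that $\mathcal G$ is finite.

Let $[\alpha,\beta]\subset I$ contain all entries of $\mathbf x$ and $\mathbf y$. Let $\gamma_\eta$ be the centred Gaussian density of variance $\eta$. For $g\in\mathcal G$ define $g^\eta$ by

$$g^\eta(\alpha)=g(\alpha),\qquad (g^\eta)'(s)=\int_\alpha^\beta\gamma_\eta(s-t)\,g'(t)\,dt .$$

As $\eta\to0$ we have $(g^\eta)'\to g'$ in $L^1[\alpha,\beta]$, so $g^\eta\to g$ uniformly on $[\alpha,\beta]$. By the basic composition formula [Ka], the determinant (1) of the smoothed functions is

$$\Delta^\eta(\mathbf s)=\int_{\beta>t_1>\ldots>t_m>\alpha}\det[\gamma_\eta(s_j-t_l)]\;\Delta(\mathbf t)\,d\mathbf t .$$

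The Gaussian determinant is strictly positive [Ka]. So $\Delta^\eta$ is everywhere positive, everywhere negative, or identically zero, and the family $\{g^\eta\}$ is strictly coherent. Theorem 6 gives a motion in $P$ for this family. Any limit of these motions along a sequence $\eta\to0$ is a $\mathcal G$-motion.

b. Suppose that the determinant $\Delta$ of $G=(g_1,\ldots,g_m)^T$ takes both signs.

Claim. There are $s_1>\ldots>s_m$ and an index $j$ such that $\Delta$ takes both signs when $s_j$ alone varies, the order being kept.

$\triangleright$ The region $s_1>\ldots>s_m$ is connected. By analyticity it is covered by the closures of $\{\Delta>0\}$ and $\{\Delta<0\}$, so these closures meet in it. Hence some open box in the region contains points $\mathbf p,\mathbf q$ with $\Delta(\mathbf p)>0>\Delta(\mathbf q)$. After a small perturbation of $\mathbf p$ and $\mathbf q$, $\Delta$ is nonzero at all the points $(q_1,\ldots,q_j,p_{j+1},\ldots,p_m)$, $0\le j\le m$. It has opposite signs at two consecutive ones. $\triangleleft$

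Let $\lambda(\mathbf c)$ be the determinant with columns $G'(s_1),\ldots,G'(s_m)$, the $j$-th column being replaced by $\mathbf c$. The derivative of $f=\lambda\circ G$ takes both signs in the range of $s_j$. So $\lambda\ne0$, and its kernel is spanned by the $G'(s_i)$, $i\ne j$. Also $f$ has a strict local extremum in that range. Near it we find $a\ne b$ with $f(a)=f(b)$ and $f'(a)f'(b)\ne0$. Then $G(a)-G(b)=\sum_{i\ne j}c_iG'(s_i)$ for some reals $c_i$.

Consider the following system in the $m$ unknowns $b'$ and $c_i'$, with parameter $\eta$:

$$G(b')-G(a)+\sum_{i\ne j}c_i'\int_0^1G'(s_i+\theta\eta c_i')\,d\theta=\mathbf 0 .$$

At $\eta=0$ it has the solution $b'=b$, $c_i'=c_i$, with Jacobian $\pm f'(b)\ne0$. So it has a nearby solution for $\eta=1/\mu$, where $\mu$ is a large integer. This means that

$$G(b')+\mu\sum_{i\ne j}G(s_i+c_i'/\mu)=G(a)+\mu\sum_{i\ne j}G(s_i).$$

Let $\mathbf x$ consist of $a$ and of $\mu$ copies of each $s_i$, $i\neq j$. Let $\mathbf y$ consist of $b'$ and of $\mu$ copies of each $s_i+c_i'/\mu$. For large $\mu$, the decreasing arrangements of these tuples are distinct and have the same zero gaps. They also have the same sums $S_{g_1},\ldots,S_{g_m}$.

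A motion from $\mathbf x$ to $\mathbf y$ keeps these gaps zero and these sums constant. But as functions of the $m$ block values, the sums have Jacobian $\mu^{m-1}f'(a)\ne0$ at $\mathbf x$. So the motion cannot leave $\mathbf x$, a contradiction. ∎

## 3. Increasing Paths and Order Preserving Functions

Any family $\mathcal F$ of functions defines a preorder on $D$: we write $\mathbf x\preceq\mathbf y$ if $S_f(\mathbf x)\le S_f(\mathbf y)$ for all $f\in\mathcal F$. Two cases concern us particularly.

*Majorization of order $k$.* For $k\ge2$, the order $\preceq_k$ is defined by the cone of smooth $f$ with $f^{(k)}\ge0$. By Taylor's formula (see [Br, lemma 2.2]), $\mathbf x\preceq_k\mathbf y$ iff

$$\sum x_i^j=\sum y_i^j\quad(1\le j<k),\qquad \sum(x_i-t)_+^{k-1}\le\sum(y_i-t)_+^{k-1}\quad(t\in\mathbb R). \tag{4}$$

The order $\preceq_2$ is ordinary majorization.

*The catalytic order.* Let $I=\,]0,\infty[$. For $t\in\mathbb R$ define $\varphi_t$ by $\varphi_t''(s)=s^{t-2}$ and $\varphi_t(1)=\varphi_t'(1)=0$. Up to affine functions, $\varphi_0=-\ln s$, $\varphi_1=s\ln s$, and $\varphi_t=s^t/(t(t-1))$ otherwise. The order $\preceq_c$ is defined by the convex cone generated by $s$, $-s$ and all the $\varphi_t$. Its meaning is recalled in section 4.

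**Theorem 8** (increasing paths) Let $\preceq$ be $\preceq_k$, or $\preceq_c$, or the preorder defined by a coherent family. Then:

a. If $\mathbf x\preceq\mathbf y$, there is a Lipschitz path from $\mathbf x$ to $\mathbf y$ in $D$, with monotone entries and gaps, such that $\mathbf z(\tau)\preceq\mathbf z(\tau')$ whenever $\tau\le\tau'$. In particular, conjecture 6.5 of [Br] is true.

b. A function on $D$ that preserves $\preceq$ on some neighbourhood of each point preserves $\preceq$ on $D$.

Proof. a. A monotone function whose final value is at least its initial value is increasing, and it is constant if the two values agree. So for a coherent family, theorem 7a is all we need.

For $\preceq_k$, take a motion for the family of example 1i. All the sums $\sum(z_i-t)_+^{k-1}$ increase along it. For $t$ below all entries of $\mathbf x$ and $\mathbf y$, they agree at the two ends by (4), so they are constant. Comparing coefficients of $t$, we see that the first $k-1$ power sums are constant. Thus (4) holds for $\mathbf z(\tau),\mathbf z(\tau')$.

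For $\preceq_c$, take a motion for the family of example 1ii. Along it $\sum z_i$ is constant. So for $t\ne1$ the sum $S_{\varphi_t}$ is monotone, hence increasing. The case $t=1$ follows by continuity in $t$.

b. Cut the path into finitely many pieces, each lying in one such neighbourhood. ∎

Let $\mathcal F$ be the cone defining $\preceq_k$ or $\preceq_c$. Let $C(\mathbf x)$ be the closure of $\{\nabla S_f(\mathbf x):f\in\mathcal F\}$. Let $K(\mathbf x)$ be its dual cone, that is, the set of $\mathbf v$ with $\sum v_if'(x_i)\ge0$ for all $f\in\mathcal F$.

For $\preceq_k$ with $k\ge3$, Taylor's formula shows that $K(\mathbf x)$ is given by

$$\sum v_ix_i^j=0\quad(0\le j\le k-2),\qquad B_{\mathbf v}(t):=\sum v_i(x_i-t)_+^{k-2}\ge0\quad(t\in\mathbb R). \tag{5}$$

For $\preceq_c$ it is given by

$$\sum v_i=0,\qquad B_{\mathbf v}(t):=\frac1{t-1}\sum v_ix_i^{t-1}\ge0\quad(t\in\mathbb R), \tag{6}$$

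where $B_{\mathbf v}(1)=\sum v_i\ln x_i$.

**Theorem 9** (Schur–Ostrowski criteria) Let $\preceq$ be $\preceq_k$ with $k\ge3$, or $\preceq_c$. For a symmetric $C^1$ function $\Phi$ on $I^n$ the following are equivalent:

i. $\mathbf x\preceq\mathbf y$ implies $\Phi(\mathbf x)\le\Phi(\mathbf y)$.

ii. $\nabla\Phi(\mathbf x)\in C(\mathbf x)$ for every $\mathbf x\in D$ with distinct entries.

iii. $\sum v_i\,\partial_i\Phi(\mathbf x)\ge0$ for every $\mathbf x\in D$ with distinct entries and every $\mathbf v$ satisfying (5), respectively (6).

Proof. Since $C(\mathbf x)$ is a closed convex cone, (ii) and (iii) are equivalent.

ii $\Rightarrow$ i. We first extend (ii) to every $\mathbf x\in D$. Let $\pi$ select the first index of each block of equal entries of $\mathbf x$. Choose points $\mathbf x^\nu\to\mathbf x$ of $D$ with distinct entries and with $\pi\mathbf x^\nu=\pi\mathbf x$. Then $\pi\nabla\Phi(\mathbf x^\nu)$ lies in the closure of $\{\pi\nabla S_f(\mathbf x):f\in\mathcal F\}$, and hence so does $\pi\nabla\Phi(\mathbf x)$. By symmetry, $\nabla\Phi(\mathbf x)$ and all the $\nabla S_f(\mathbf x)$ are constant on blocks. Therefore $\nabla\Phi(\mathbf x)\in C(\mathbf x)$.

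Now let $\mathbf x\preceq\mathbf y$ and take the path of theorem 8a. Wherever it is differentiable we have $\dot{\mathbf z}\in K(\mathbf z)$, and so $\nabla\Phi(\mathbf z)\cdot\dot{\mathbf z}\ge0$. The function $\Phi(\mathbf z(\tau))$ is Lipschitz, so integration gives (i).

i $\Rightarrow$ iii. Let $\mathbf x$ have distinct entries, and let $\mathbf 0\ne\mathbf v\in K(\mathbf x)$. This forces $n\ge k$, respectively $n\ge2$. Near $\mathbf x$, fixing the first $k-1$ power sums (respectively $\sum x_i$) defines a manifold $V$. Its tangent spaces are given by the linear equations in (5) (respectively (6)).

Claim. There is a $\mathbf b\in K(\mathbf x)$ with the following property for every $\eta>0$. If $\mathbf x'\in V$ is near $\mathbf x$, and $\mathbf w'$ is tangent to $V$ at $\mathbf x'$ and near $\mathbf w=\mathbf v+\eta\mathbf b$, then $\mathbf w'\in K(\mathbf x')$.

$\triangleright$ Case $\preceq_k$. Let $\mathbf b$ be the coefficient vector of the functional $\sum_{i=1}^{n-k+1}[x_i,\ldots,x_{i+k-1}]$. Then $B_{\mathbf b}$ is a sum of B-splines whose open supports cover $]x_n,x_1[$. So $B_{\mathbf w}>0$ on this interval.

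For any tangent vector $\mathbf w$, the function $B_{\mathbf w}$ vanishes outside $[x_n,x_1]$. It equals $w_1(x_1-t)^{k-2}$ on $[x_2,x_1]$, and $-w_n(x_n-t)^{k-2}$ on $[x_n,x_{n-1}]$. Thus positivity on $]x_n,x_1[$ amounts to strict signs for $w_1$ and $w_n$, together with positivity on the compact interval $[x_{n-1},x_2]$. These conditions survive small perturbations of $(\mathbf x,\mathbf w)$.

Case $\preceq_c$. Letting $t\to\pm\infty$ in (6) gives $v_1\ge0\ge v_n$. Take $\mathbf b=\mathbf e_1-\mathbf e_n$. Then $w_1>0>w_n$, and $B_{\mathbf w}>0$ everywhere. For large $|t|$ the first or the last term of (6) dominates, uniformly for $(\mathbf x',\mathbf w')$ near $(\mathbf x,\mathbf w)$. On the remaining compact set of $t$, positivity persists by continuity. $\triangleleft$

Take a $C^1$ curve $\mathbf z(\tau)$ in $V$ with $\mathbf z(0)=\mathbf x$ and $\dot{\mathbf z}(0)=\mathbf w$. By the claim, $\dot{\mathbf z}\in K(\mathbf z)$ for small $\tau$. So $\mathbf x\preceq\mathbf z(\tau)$ for small $\tau>0$, and (i) gives $\nabla\Phi(\mathbf x)\cdot(\mathbf v+\eta\mathbf b)\ge0$. Let $\eta\to0$. ∎

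Condition (iii) implies that the divided differences of order $k-1$ of the data $(x_i,\partial_i\Phi)$ are nonnegative. For $k=3$ nothing more is required, because a nonnegative piecewise linear $B_{\mathbf v}$ is a nonnegative combination of hat functions. This recovers [Br, corollary 6.3]. For $k=4$ the divided differences no longer suffice, as one expects from [Br, example 6.1].

**Example 10** Let $k=4$, $n=6$, $I=\,]0,\infty[$, and $\Phi=-H\prod x_i$, where $H=\sum1/x_i$. Then $\partial_i\Phi=\psi(x_i)\prod x_j$ with $\psi(s)=s^{-2}-H/s$, and

$$[s_0,s_1,s_2,s_3]\psi=\Big(H-\sum 1/s_j\Big)\Big/\prod s_j .$$

This is positive when the $s_j$ are four of the $x_i$. Now let $x_3>t>x_4$, and consider the functional

$$\Lambda=\prod_{i\le3}(x_i-t)\cdot[x_1,x_2,x_3,t]+\prod_{i\ge4}(t-x_i)\cdot[t,x_4,x_5,x_6].$$

The two terms at $t$ cancel, so $\Lambda$ is given by a vector of $K(\mathbf x)$. Take $t=4$, and let $x_1,x_2,x_3\to\infty$ and $x_4,x_5,x_6\to1$. Then $\Lambda\psi\to\frac{11}{16}-\frac{27}{16}=-1$. So $\Phi$ does not preserve $\preceq_4$.

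## 4. Applications to Catalysis and to Optimizers

A probability vector $\mathbf x$ is *trumped* by $\mathbf y$ if $\mathbf x\otimes\mathbf c$ is majorized by $\mathbf y\otimes\mathbf c$ for some finite probability vector $\mathbf c$, the catalyst. This relation describes the conversion of pure entangled states with the help of a borrowed state [JP].

Write $\mathbf x\prec_c\mathbf y$ if $\sum x_i=\sum y_i$ and $S_{\varphi_t}(\mathbf x)<S_{\varphi_t}(\mathbf y)$ for all real $t$. Klimesh [Kl] and Turgut [T] proved that for distinct positive probability vectors in $D$, $\mathbf x$ is trumped by $\mathbf y$ iff $\mathbf x\prec_c\mathbf y$. We show that every such conversion can be performed continuously, without raising the dimension of the state.

**Theorem 11** Let $\mathbf x\ne\mathbf y$ be positive probability vectors in $D$, with $\mathbf x$ trumped by $\mathbf y$. Then there is a continuous path of such vectors from $\mathbf x$ to $\mathbf y$ on which $\mathbf z(\tau)$ is trumped by $\mathbf z(\tau')$ whenever $\tau<\tau'$.

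Proof. Theorem 8 gives only weak inequalities. We make them strict by bisection.

Claim. If $\mathbf x\prec_c\mathbf y$, there is a $\mathbf z$ with $\mathbf x\prec_c\mathbf z\prec_c\mathbf y$ whose distances from $\mathbf x$ and from $\mathbf y$ are at most $\frac23\Vert\mathbf y-\mathbf x\Vert$.

$\triangleright$ Let $i<j$ be the first and the last index at which $\mathbf x$ and $\mathbf y$ differ. We have $\sum_{l=i}^j(y_l^t-x_l^t)>0$ for large $|t|$, so $y_i>x_i$ and $y_j<x_j$. For small $\delta>0$, let $\mathbf x'$ and $\mathbf y'$ be the decreasing rearrangements of

$$\mathbf x+\delta(\mathbf e_i-\mathbf e_j)\quad\text{and}\quad\mathbf y-\delta(\mathbf e_i-\mathbf e_j).$$

Each $\varphi_t$ is strictly convex, so $\mathbf x\prec_c\mathbf x'$ and $\mathbf y'\prec_c\mathbf y$.

We also have $\mathbf x'\prec_c\mathbf y'$. Indeed, cancel the entries with index outside $[i,j]$. For large $|t|$, one of the terms $(y_i-\delta)^t$ and $(y_j+\delta)^t$ then outweighs all the terms from $\mathbf x'$, uniformly in small $\delta$. For the remaining $t$, continuity applies.

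Let $\mathbf z$ be the point $\tau=\frac12$ on the path of theorem 8a from $\mathbf x'$ to $\mathbf y'$, parametrized as in (3). Then $\mathbf x\prec_c\mathbf x'\preceq_c\mathbf z\preceq_c\mathbf y'\prec_c\mathbf y$, and for small $\delta$ the distances are as required. $\triangleleft$

Put $\mathbf z(0)=\mathbf x$ and $\mathbf z(1)=\mathbf y$, and use the claim to define $\mathbf z$ successively at the dyadic midpoints. Neighbouring points of level $p$ are at distance at most $(2/3)^p\Vert\mathbf y-\mathbf x\Vert$. These bounds are summable, so $\mathbf z$ is uniformly continuous on the dyadic numbers. All entries lie in $[y_n,y_1]$, because $\mathbf z\preceq_c\mathbf y$. So $\mathbf z$ extends to a path in $D$.

This path is increasing, since $\preceq_c$ is closed. Between any $\tau<\tau'$ lie two dyadic numbers, and hence $\mathbf z(\tau)\prec_c\mathbf z(\tau')$. ∎

Transfers among a bounded number of entries cannot replace motions in theorem 8.

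**Proposition 12** For every even $n\ge4$ there are distinct positive probability vectors $\mathbf x\preceq_c\mathbf y$ in $D$ such that any two distinct points of $\{\mathbf z\in D:\mathbf x\preceq_c\mathbf z\preceq_c\mathbf y\}$ differ in all $n$ entries.

Proof. For $\mathbf x\ne\mathbf y$ in $D$ put

$$E_{\mathbf x\mathbf y}(t)=\sum_i\int_{x_i}^{y_i}s^{t-1}ds=\int\chi(s)\,s^{t-1}ds .$$

If $\mathbf x$ and $\mathbf y$ differ in $m$ entries, then by lemma 3b the step function $\chi$ is nonzero and has at most $m-1$ sign changes. By Laguerre's rule of signs [PS, part V, no. 80], $E_{\mathbf x\mathbf y}$ has at most $m-1$ real zeros, counted with multiplicity.

Let $n=2p+2$ and fix $1<t_1<\ldots<t_p$. Consider the $n-1$ sums $S_g$ with $g=s$, $s^{t_j}$, $s^{t_j}\ln s$. A continuous map from an open subset of $\mathbb R^n$ to $\mathbb R^{n-1}$ is not injective. So there are $\mathbf x\ne\mathbf y$ at which all these sums agree, and after scaling they are probability vectors.

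Then $E_{\mathbf x\mathbf y}$ vanishes at $1$, and doubly at each $t_j$. These $n-1$ zeros are all it can have. Hence $E_{\mathbf x\mathbf y}(t)/(t-1)=S_{\varphi_t}(\mathbf y)-S_{\varphi_t}(\mathbf x)$ does not change sign, and we may name the two points so that $\mathbf x\preceq_c\mathbf y$.

If $\mathbf x\preceq_c\mathbf z\preceq_c\mathbf y$, then $0\le E_{\mathbf x\mathbf z}\le E_{\mathbf x\mathbf y}$ for $t\ge1$. So $E_{\mathbf x\mathbf z}$ also vanishes at $1$ and doubly at each $t_j$. For two distinct such points $\mathbf z,\mathbf z'$, the same holds for $E_{\mathbf z\mathbf z'}=E_{\mathbf x\mathbf z'}-E_{\mathbf x\mathbf z}$. This forces $m=n$. ∎

We return to optimization problems of the kind treated in [KMPV].

**Corollary 13** Let $\mathcal G$ be coherent. Let $X\subseteq D$ be defined by confining each statistic to some interval, which may be a point or the whole line. Let $F$ be a statistic. Then:

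a. $X$, the set of maximizers of $F$ on $X$, and the set of minimizers are each empty or path connected.

b. If $\mathcal G$ is finite and strictly coherent, every local maximizer or minimizer of $F$ on $X$ is a global one.

Proof. a. A motion between two points of $X$ stays in $X$. If $F$ agrees at its two ends, then $F$ is constant on it.

b. Let $\mathbf x,\mathbf y\in X$ with $F(\mathbf y)>F(\mathbf x)$. Theorem 6c gives points of $X$ arbitrarily near $\mathbf x$ at which $F>F(\mathbf x)$. So $\mathbf x$ is not a local maximizer. Minimizers are treated in the same way. ∎

For instance, let $A$ be a positive definite $n\times n$ matrix. Suppose that $\det A$, finitely many of the numbers $\operatorname{trace}A^t$, and perhaps some eigenvalues and gaps are known within given tolerances. We want to bound an eigenvalue, a gap, or a further trace. By example 1ii and corollary 13b, any locally optimal spectrum yields the best possible bound, although the feasible set is in general not convex.

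## 5. Notes and Final Remarks

a. Theorems 6 and 7a also hold for weighted sums $\sum\omega_ig(x_i)$ with fixed $\omega_i>0$. One only replaces the factor $v_i$ in the secant matrix by $\omega_iv_i$.

b. The sub-sums $x_k+\ldots+x_l$ cannot be added to the statistics. Take $n=4$, $\sum x_i=0$ and $\sum x_i^2=12$. By [KMPV, theorem 9f], the minimizers of $x_1+x_2$ are exactly $(3,-1,-1,-1)$ and $(1,1,1,-3)$. So no path between them that keeps the constraints has $x_1+x_2$ monotone.

c. The necessity of coherence is proved here only for analytic families. We make no claim about it for other families.

d. The proof of ii $\Rightarrow$ i in theorem 9 applies unchanged to the cone generated by any coherent family of $C^1$ functions. The reverse implication needs a perturbation argument, which we have supplied only for $\preceq_k$ and $\preceq_c$. It would be interesting to know for which coherent families it holds.

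## References

[A] V. I. Arnold, Hyperbolic polynomials and Vandermonde mappings, Funct. Anal. Appl. 20:125-127 (1986).

[ABDR] J. Acevedo, G. Blekherman, S. Debus, and C. Riener, The wonderful geometry of the Vandermonde map, arXiv:2303.09512.

[AT] A. R. Alimov and I. G. Tsar'kov, Connectedness and solarity in problems of best and near-best approximation, Russian Math. Surveys 71:1-77 (2016).

[BGV] S. Basu, A. Gabrielov, and N. Vorobjov, Monotone functions and maps, RACSAM 107:5-33 (2013).

[Br] Z. Brady, Inequalities and higher order convexity, arXiv:1108.5249 (2011).

[G] A. B. Givental, Moments of random variables and the equivariant Morse lemma, Russian Math. Surveys 42:275-276 (1987).

[JP] D. Jonathan and M. B. Plenio, Entanglement-assisted local manipulation of pure quantum states, Phys. Rev. Lett. 83:3566-3569 (1999).

[Ka] S. Karlin, *Total Positivity I,* Stanford UP 1968.

[Kl] M. Klimesh, Inequalities that collectively completely characterize the catalytic majorization relation, arXiv:0709.3680 (2007).

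[KMPV] A. Kovačec, J. K. Merikoski, O. Pikhurko, and A. Virtanen, Optimizers for sub-sums subjected to a sum- and a Schur convex constraint with applications to the estimation of eigenvalues, Math. Inequal. Appl. 6 (2003).

[Ko] V. P. Kostov, On the geometric properties of Vandermonde's mapping and on the problem of moments, Proc. Roy. Soc. Edinburgh A 112:203-211 (1989).

[MO] A. W. Marshall and I. Olkin, *Inequalities: Theory of Majorization and its Applications,* Academic Press 1979.

[PS] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II,* Springer 1976.

[R] R. T. Rockafellar, The elementary vectors of a subspace of $R^N$, in: *Combinatorial Mathematics and its Applications,* Univ. of North Carolina Press 1969, 104-127.

[T] S. Turgut, Catalytic transformations for bipartite pure states, J. Phys. A 40:12185-12212 (2007).
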